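# A Short Convergence Proof for Projected Adaptive Filters and Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Kushner studied the least-mean-squares algorithm with its iterates projected onto a box $G$, under averaging conditions on the data with a positive definite limit matrix $R$. We give a short, self-contained proof of convergence w.p.1 under the same conditions. A block of iterations is shown to equal one noise-free projected gradient step, up to a small error, and that step is a contraction. The limit is the point of $G$ closest to the unconstrained optimum in the norm defined by $R$. An example shows that the original statement is false if "closest" refers to Euclidean distance. Under an averaging condition in probability, the same estimate gives weak convergence as a constant gain tends to zero.

## 1. Introduction

Reference [1] concerns the following adaptive system. From an input sequence $\{u_n\}$ one forms $\psi_n=(u_n,\dots,u_{n-r+1})'$. A desired output $d_n$ is observed with additive noise $\rho_n$, and the parameter $X_n\in\mathbb R^r$ is adjusted so that $\psi_n'X_n$ approximates $d_n$. Let $\pi$ be the Euclidean projection onto the bounded box $G=\{x:|x_i|\le B_i\text{ for all }i\}$; it clips each coordinate separately. The algorithm is

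$$
X_{n+1}=\pi\big(X_n-a_n\psi_n(\psi_n'X_n-d_n-\rho_n)\big),\qquad a_n>0,\quad a_n\to0,\quad \sum_n a_n=\infty. \tag{1.1}
$$

The main theorem of [1] asserts that, under (A1)–(A3) below, $X_n$ converges w.p.1 to the point of $G$ closest to the unconstrained optimum $\theta$. That point is identified there as $\pi(\theta)$, and this needs correction. Distance must be measured by $(x-\theta)'R(x-\theta)$, which for stationary data is the excess mean square error. We prove the corrected theorem with no added hypothesis. It contains the printed assertion in every case where that assertion is true.

The earlier proofs known to us pass through a projected differential equation. In [1], the iterates and the projection terms are interpolated, equicontinuity is proved, a subsequential limit is identified, and its stability is examined. Much of this work is referred to three theorems of Kushner and Clark [2]. The method is developed further in [3], and Borowski and Miasojedow [4] supply a detailed equicontinuity proof for boxes. Closest to our argument is that of Singh, Borkar and Moulines [5]. For finite-state Markov noise and bounded martingale noise, they compare the iterates with the projected flow block by block, using the Lipschitz property of the Skorokhod reflection map.

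The simplification here is to freeze the drift at the start of a block. On a box, the comparison path then has an explicit formula, and its endpoint is a single projected gradient step. One inequality handles both the projection and the dependence of the noise on the state. No interpolation, compactness of paths, differential equation or stability theorem is needed.

The ingredients are classical. Freezing a slow variable is the usual device of averaging. Inequality (3.5) is a discrete case of the Lipschitz property of the Skorokhod map [6], proved here by a one-line induction. The contraction belongs to the gradient projection method [7]. The trace bound used for (3.6) is a form of an observation in [1]. None of these works is invoked in the proofs.

Section 2 states the assumptions. Section 3 contains the theorem, its proof and the example. Section 4 treats constant gains.

## 2. Assumptions for Convergence w.p.1

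Write $|\cdot|$ for the Euclidean norm and its operator norm. Put

$$
A_n=\psi_n\psi_n',\qquad b_n=\psi_n(d_n+\rho_n),\qquad t_n=\sum_{i=0}^{n-1}a_i,\qquad m(t)=\max\{n:t_n\le t\}.
$$

Say that $\{\xi_n\}$ *averages to zero* if there is a $T>0$ such that, for every $\varepsilon>0$,

$$
\lim_{n\to\infty}P\Big\{\sup_{j\ge n}M_j\ge\varepsilon\Big\}=0,\qquad\text{where } M_j=\max_{0\le t\le T}\Big|\sum_{i=m(jT)}^{m(jT+t)-1}a_i\xi_i\Big|. \tag{2.1}
$$

The assumptions are those of [1].

**A1.** $\{\psi_n\psi_n'-R\}$ averages to zero for some symmetric positive definite matrix $R$.

**A2.** $\{\psi_nd_n-S\}$ averages to zero for some vector $S$.

**A3.** $\{\psi_n\rho_n\}$ averages to zero.

For $n\le p$, measure the noise in the block from $n$ to $p$ by

$$
\eta(n,p)=\max_{n\le k\le p}\left(\Big|\sum_{i=n}^{k-1}a_i(A_i-R)\Big|+\Big|\sum_{i=n}^{k-1}a_i(b_i-S)\Big|\right).
$$

Let $T_0$ be the smallest of the three values of $T$. We use only the following consequence of (A1)–(A3): w.p.1,

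$$
\eta(n,p)\to0\quad\text{as } n\to\infty,\ \text{uniformly over } p \text{ with } 0\le t_p-t_n\le T_0. \tag{2.2}
$$

Indeed, $\sup_{j\ge n}M_j$ is monotone in $n$, so (2.1) gives $M_j\to0$ w.p.1. If $jT\le t_n<(j+1)T$ and $0\le t_k-t_n\le T$, then splitting the sum at $m((j+1)T)$ when necessary gives $|\sum_{i=n}^{k-1}a_i\xi_i|\le2M_j+M_{j+1}$.

## 3. Convergence w.p.1

Define $h_n(x)=b_n-A_nx$, $h(x)=S-Rx$ and $\theta=R^{-1}S$. Then (1.1) reads

$$
X_{n+1}=\pi\big(X_n+a_nh_n(X_n)\big). \tag{3.1}
$$

Let $\lambda>0$ be the least eigenvalue of $R$, and let $x^*$ be the unique minimizer of $(x-\theta)'R(x-\theta)$ on $G$. It is characterized by $h(x^*)'(y-x^*)\le0$ for all $y\in G$, which says that $x^*=\pi(x^*+sh(x^*))$ for all $s\ge0$. Since $\pi$ does not increase distances,

$$
|\pi(x+sh(x))-x^*|\le|(I-sR)(x-x^*)|\le(1-\lambda s)|x-x^*|,\qquad 0\le s\le 1/|R|. \tag{3.2}
$$

**Theorem 1.** *Assume (A1)–(A3). Then, for any $X_0$, the sequence (1.1) converges w.p.1 to $x^*$, the point of $G$ closest to $\theta$ in the norm $(x'Rx)^{1/2}$.*

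**Proof.** We claim that there are constants $K$ and $s_0\in(0,1/|R|]$, depending only on $G$, $R$ and $S$, such that

$$
\big|X_p-\pi(X_n+sh(X_n))\big|\le K\big(s^2+\eta(n,p)\big) \tag{3.3}
$$

whenever $1\le n\le p$ and $s=t_p-t_n\le s_0$. The claim is deterministic and holds for all data and all positive gains. Together with (3.2), it gives

$$
|X_p-x^*|\le(1-\lambda s)|X_n-x^*|+K\big(s^2+\eta(n,p)\big). \tag{3.4}
$$

To deduce the theorem, fix a sample path on which (2.2) holds. Let $L=\limsup_p|X_p-x^*|$, which is finite because $G$ is bounded. Fix $0<\delta\le\min(s_0,T_0)$, and for each $p$ take the least $n$ with $t_p-t_n\le\delta$. As $p\to\infty$ we have $n\to\infty$, and $s\to\delta$ because $\delta-a_{n-1}<s\le\delta$. Thus (3.4) yields

$$
L\le(1-\lambda\delta)L+K\delta^2,\qquad\text{that is,}\qquad L\le K\delta/\lambda .
$$

Letting $\delta\to0$ gives $L=0$.

The next two paragraphs prove (3.3). Write $x=X_n\in G$ and $\eta=\eta(n,p)$. For $n\le k\le p$, set

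$$
z_k=\pi\big(x+(t_k-t_n)h(x)\big),\qquad e_k=X_k-z_k,\qquad w_k=\sum_{i=n}^{k-1}a_i\big[h_i(X_i)-h(x)\big].
$$

Let $\bar e=\max_k|e_k|$ and $\bar w=\max_k|w_k|$. The left side of (3.3) is $|e_p|$.

*Effect of the projection.* Each coordinate of $z_k$ moves at constant velocity until it reaches an endpoint of its interval, and then stays there. Hence $z_{k+1}=\pi(z_k+a_kh(x))$. The argument of $\pi$ in the formula (3.1) for $X_{k+1}$ differs from this one by $e_k+w_{k+1}-w_k$. Clipping a real number is nondecreasing and 1-Lipschitz, so

$$
e_{k+1}=C_k(e_k+w_{k+1}-w_k)
$$

for some diagonal matrix $C_k$ with entries in $[0,1]$. Equivalently,

$$
w_{k+1}-e_{k+1}=C_k(w_k-e_k)+(I-C_k)w_{k+1}.
$$

In each coordinate the right side is a convex combination. Since $w_n-e_n=0$, induction shows that every coordinate of $w_k-e_k$ lies in $[-\bar w,\bar w]$. Therefore

$$
\bar e\le2\sqrt r\,\bar w. \tag{3.5}
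$$

*Effect of the noise.* By the definitions,

$$
w_k=\sum_{i=n}^{k-1}a_i\big[(b_i-S)-(A_i-R)x\big]-\sum_{i=n}^{k-1}a_iA_i(X_i-x).
$$

The first sum has norm at most $(1+|x|)\eta$. For the second, $|A_i|=|\psi_i|^2=\operatorname{tr}A_i$ gives

$$
\sum_{i=n}^{p-1}a_i|A_i|\le s\operatorname{tr}R+r\eta .
$$

Also, $|X_i-x|$ is at most $|e_i|+|z_i-x|\le\bar e+s|h(x)|$, and is at most $\operatorname{diam}G$. Hence

$$
\bar w\le(1+|x|)\eta+s(\operatorname{tr}R)\big(\bar e+s|h(x)|\big)+r\eta\operatorname{diam}G. \tag{3.6}
$$

Since $|x|$ and $|h(x)|$ are bounded on $G$, (3.5) and (3.6) give

$$
\bar e\le c\,(s\bar e+s^2+\eta),
$$

where $c>0$ depends only on $G$, $R$ and $S$. If $cs\le1/2$, then $\bar e\le2c(s^2+\eta)$. This proves (3.3) with $K=2c$ and $s_0=\min\{1/(2c),1/|R|\}$. Q.E.D.

*The meaning of "closest".* If $\theta\in G$ or $R$ is diagonal, then $x^*=\pi(\theta)$. In general the two points differ, even without observation noise.

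Take $r=2$, $G=[-1,1]^2$, $a_n=1/(n+1)$ and $\rho_n=0$. Let $u_n$ repeat the pattern $1,1,0$, and let $d_n=2u_n$. Then $\psi_n$ cycles through $(1,0)'$, $(1,1)'$, $(0,1)'$. Averaging over a period gives

$$
R=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad S=\frac13\begin{pmatrix}4\\2\end{pmatrix},\qquad \theta=\begin{pmatrix}2\\0\end{pmatrix}.
$$

For each of the three sequences in (A1)–(A3), the series $\sum a_n\xi_n$ converges by Dirichlet's test, so the assumptions hold. At $x=(1,\tfrac12)'$ we have $h(x)=(\tfrac12,0)'$, and hence $h(x)'(y-x)\le0$ for all $y\in G$. By Theorem 1, $X_n\to(1,\tfrac12)'$, whereas $\pi(\theta)=(1,0)'$.

## 4. Constant Gain $a_n\equiv\beta>0$

The second theorem of [1], stated there without a detailed proof, concerns small constant gains after a transient period. With the same correction of the limit, it also follows from (3.4). Let $X_n^\beta$ satisfy (3.1) with $a_n\equiv\beta$, and let $X^\beta(\cdot)$ be the piecewise linear function equal to $X_n^\beta$ at time $n\beta$. Let $N_\beta$ be integers with $N_\beta\beta\to\infty$ as $\beta\to0$.

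**A4.** There are a symmetric positive definite $R$ and a vector $S$ such that each of the sequences $\xi_n=\psi_n\psi_n'-R$, $\ \psi_nd_n-S$, $\ \psi_n\rho_n$ satisfies, for every $T<\infty$,

$$
\max_{0\le k\le T/\beta}\Big|\beta\sum_{i=n}^{n+k-1}\xi_i\Big|\to0\quad\text{in probability, as }\beta\to0\text{ and }n\beta\to\infty .
$$

This is our reading of (A4) of [1], whose display does not show the limit in $\beta$. The second moment bounds also assumed there are not needed.

**Theorem 2.** *Assume (A4). Then, for every $t<\infty$,*

$$
\max_{0\le k\le t/\beta}\big|X^\beta_{N_\beta+k}-x^*\big|\to0\quad\text{in probability as }\beta\to0 .
$$

*Consequently, $X^\beta(N_\beta\beta+\cdot)$ converges weakly in $C([0,\infty);\mathbb R^r)$ to the constant function $x^*$.*

**Proof.** Fix $\delta\in(0,s_0]$ and an integer $J\ge1$. For small $\beta$, put

$$
q=\lfloor\delta/\beta\rfloor,\qquad s=q\beta,\qquad n_0=N_\beta-Jq\ge1,\qquad p_0=N_\beta+\lfloor t/\beta\rfloor .
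$$

Then $s\to\delta$, $n_0\beta\to\infty$ and $(p_0-n_0)\beta\le J\delta+t$. By (A4), $\eta_\beta=\eta(n_0,p_0)\to0$ in probability. Moreover, $\eta(n,p)\le2\eta_\beta$ whenever $n_0\le n\le p\le p_0$.

For $N_\beta\le p\le p_0$, apply (3.4) to the $J$ consecutive blocks of $q$ steps that end at $p$. Summing the geometric series gives

$$
\max_{N_\beta\le p\le p_0}|X_p^\beta-x^*|\le(1-\lambda s)^J\operatorname{diam}G+\frac{K(s^2+2\eta_\beta)}{\lambda s}.
$$

The right side converges in probability to $(1-\lambda\delta)^J\operatorname{diam}G+K\delta/\lambda$. This can be made arbitrarily small by choosing first $\delta$ and then $J$, which proves the first assertion. The shifted interpolations therefore converge to $x^*$ in probability, uniformly on bounded intervals, which proves the second. Q.E.D.

**Conclusions.** On a box, the deterministic inequality (3.4) gives convergence w.p.1 under (A1)–(A3) and weak convergence for small constant gains under (A4). In both cases the limit minimizes $(x-\theta)'R(x-\theta)$ over $G$, whether or not $\theta$ lies in $G$.
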